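# Sublevel Sets of the Complex CDT Subproblem Have at Most Two Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask into how many pieces a sublevel set of the complex CDT subproblem can split. The problem minimizes a Hermitian quadratic function on $\mathbb C^n$ under two convex Hermitian quadratic constraints, one of them strictly convex, and we assume Slater's condition. We prove that, in every dimension, each nonempty sublevel set is either connected or the disjoint union of two contractible sets. The bound two comes from a more general fact: three homogeneous Hermitian equations or inequalities define at most two components in complex projective space. We then show that every strict local nonglobal minimizer satisfies the second-order sufficient condition, and that the barrier enclosing it is exactly the next KKT value. For two balls, there is at most one such minimizer, and only global minimizers have a smaller KKT value. Examples show that the bound two is attained, and that it fails both for real variables and for three constraints.

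**Keywords:** complex CDT subproblem; hidden convexity; sublevel set; local nonglobal minimizer; intersection of Hermitian quadrics

**MSC:** 90C20; 90C26; 90C46; 14P25

## 1. Introduction

A nonconvex problem with an exact convex reformulation can still be hard for a descent method that works in the original variables. We study this difference for the complex version of the Celis–Dennis–Tapia (CDT) subproblem [1]:

$$
\text{(CDT)}\qquad
\begin{aligned}
\min\quad & f(w)=w^HA_0w+2\operatorname{Re}(b_0^Hw)\\
\text{s.t.}\quad & g_i(w)=w^HA_iw+2\operatorname{Re}(b_i^Hw)+c_i\le 0,\quad i=1,2,
\end{aligned}
$$

where $w,b_i\in\mathbb C^n$, $c_i\in\mathbb R$, and the matrices $A_i$ are Hermitian. The problem is called *uniform* (UCDT) if $A_1=A_2=I$. Let $\Omega$ be the feasible set, and let
$$S_t=\{w\in\Omega: f(w)\le t\}.$$
A *trap* is a strict local minimizer that is not global. Except in Section 2.1, we make two assumptions.

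**Assumption 1.** $A_1\succ0$ and $A_2\succeq0$.

**Assumption 2.** Some $\hat w$ satisfies $g_1(\hat w)<0$ and $g_2(\hat w)<0$.

Beck and Eldar [2] proved strong duality for (CDT). Recently, Xu, Ma and Yang [3] used this hidden convexity to solve UCDT approximately in linear time. These results describe the global minimum. They leave open a natural question about the rest of the problem: *how disconnected can $S_t$ be, and what separates a trap from the global minimizers?*

For one constraint, local minimizers are well understood. The real trust region subproblem has at most one local nonglobal minimizer [4]. That point satisfies the second-order sufficient condition [5] and has the second smallest value among the Karush–Kuhn–Tucker (KKT) points [6]. With one general real constraint and jointly definite Hessians, there are at most two local nonglobal minimizers [7]. In the complex domain, Wang, Song and Xia [8] proved that there are none, under Slater's condition and joint definiteness. This is the closest earlier result to ours.

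Less is known for two constraints. Local minimizers of the real CDT subproblem were studied in [9,10]. Ref. [11] characterized the strict local nonglobal minimizers of a real homogeneous problem with two constraints. It also showed that, for the real generalized CDT subproblem, the second-order sufficient condition can fail at such a point. Ref. [12] gave conditions under which an exact relaxation is accompanied by the absence of spurious local optima. For (CDT), traps do occur, even with two discs in the plane.

The question also belongs to the topology of quadrics. Hausdorff [13] used the connectedness of the level sets of one Hermitian form to prove that the numerical range is convex. The joint numerical range of three Hermitian matrices of order at least three is also convex [14]. The homology of a system of quadratic inequalities can be studied by a spectral sequence [15]. Three *real* quadrics in $\mathbb{RP}^N$ can meet in at least $N^2/4+O(N)$ components [16]. We are not aware of an earlier bound independent of the dimension for three Hermitian quadrics, or for the sublevel sets of (CDT).

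Our answer is that a disconnected $S_t$ has exactly two components, and both are contractible. No genericity or diagonalizability of the data is needed. There can nevertheless be many traps. They appear one at a time as $t$ increases, and each joins the global component before the next appears.

The paper proceeds as follows. Section 2 proves the bound on components in two ways, the second of which also gives contractibility. Section 3 characterizes the traps and their barriers and treats UCDT. Section 4 gives examples, and Section 5 concludes.

## 2. Components of the Sublevel Sets

The first proof applies to arbitrary Hermitian forms. The second uses Assumptions 1 and 2 and gives the full structure. We use the standard fact that a semialgebraic set has finitely many connected components, each of them path connected [17].

### 2.1. Proof Based on a Real Cubic Curve

**Lemma 1.** *The zero set of a real cubic form in $\mathbb{RP}^2$ has at most two components.*

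**Proof.** The zero form is trivial. For a nonsingular cubic, this is Harnack's bound [17]. An irreducible singular cubic has a unique singular point, which is real. Projection from it parametrizes the real locus by $\mathbb{RP}^1$, except possibly for that point. A reducible cubic is the union of a real line and a conic, and the real locus of a conic is empty or connected. □

**Theorem 1.** *Let $Q_1,Q_2,Q_3$ be Hermitian matrices of order $N$, and let each $\bowtie_i$ be one of the relations $<$, $\le$, $=$. Then*
$$X=\{[z]\in\mathbb{CP}^{N-1}: z^HQ_iz\bowtie_i0,\ i=1,2,3\}$$
*has at most two components.*

**Proof.** Suppose that $[z_1],[z_2],[z_3]$ lie in three different components. Write
$$Q(z)=(z^HQ_iz)_{i=1}^3\in\mathbb R^3,\qquad q_{jk}=(z_j^HQ_iz_k)_{i=1}^3\in\mathbb C^3.$$
If $\operatorname{Re}(\omega q_{jk})=0$ for some $j\ne k$ and $\omega\neq0$, then $z_j\cos\theta+\omega z_k\sin\theta$ joins $[z_j]$ to $[z_k]$ in $X$. Hence
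$$\operatorname{Re}(\omega q_{jk})\ne0\quad\text{for all }\omega\ne0\text{ and }j\ne k.\tag{1}$$

Consider the real subspace
$$\Lambda=\{u=(u_{12},u_{13},u_{23})\in\mathbb C^3:\operatorname{Re}(u_{12}q_{12}+u_{13}q_{13}+u_{23}q_{23})=0\}.$$
Its dimension is at least three. By (1), a nonzero element of $\Lambda$ has at most one zero coordinate. By counting dimensions, each of the three coordinates vanishes on some nonzero element. Choose a three-dimensional subspace $\Lambda'\subseteq\Lambda$ containing three such elements.

Put $\pi(u)=u_{12}u_{23}\bar u_{13}$, and let $\Gamma$ be the cubic curve $\operatorname{Im}\pi(u)=0$ in the real projective plane of $\Lambda'$. Since $\pi$ is odd, the compact set
$$\Sigma=\{u\in\Lambda':\|u\|=1,\ \pi(u)\in[0,\infty)\}$$
maps onto $\Gamma$. For $u\in\Sigma$, define
$$\alpha(u)=\big(|u_{12}u_{13}|,\ |u_{23}|u_{12},\ |u_{23}|u_{13}\big)\ne0.$$
Direct substitution gives $\bar\alpha_j\alpha_k=|\pi(u)|u_{jk}$ for $j<k$. The cross terms therefore cancel for $z(u)=\sum_j\alpha_jz_j$, and
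$$Q(z(u))=\sum_{j=1}^3|\alpha_j|^2Q(z_j).\tag{2}$$

We claim that $z(u)\ne0$. Otherwise all $\alpha_j$ are nonzero, since the $z_j$ are pairwise independent. All entries of the $Q(z_j)$ are nonpositive, so (2) gives $Q(z_j)=0$ for every $j$. Applying $Q$ to $\alpha_3z_3=-\alpha_1z_1-\alpha_2z_2$ then gives $\operatorname{Re}(\bar\alpha_1\alpha_2q_{12})=0$, contrary to (1).

By (2), $[z(u)]\in X$. Both $u$ and $-u$ belong to $\Sigma$ only when $\pi(u)=0$. In that case $[z(u)]=[z(-u)]$, and this point is $[z_1]$, $[z_2]$ or $[z_3]$ according as $u_{23}$, $u_{13}$ or $u_{12}$ vanishes. Thus $u\mapsto[z(u)]$ descends to a continuous map $\Gamma\to X$ whose image contains all three points. This contradicts Lemma 1. □

**Corollary 1.**

(i) *If $A_1\succ0$, then every $S_t$ has at most two components, for arbitrary Hermitian $A_0$ and $A_2$.*

(ii) *For Hermitian $M_1,M_2,M_3$, every fiber of the map $[z]\mapsto(z^HM_iz/z^Hz)_{i=1}^3$ has at most two components.*

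**Proof.** For (i), homogenize $f-t$, $g_1$ and $g_2$. There is no solution at infinity, since $A_1\succ0$. For (ii), apply Theorem 1 to the matrices $M_i-r_iI$, where $r$ is the given value. □

### 2.2. Proof Based on Projection from a KKT Point

From now on, Assumptions 1 and 2 hold. Write
$$L(w,\mu)=f(w)+\mu_1g_1(w)+\mu_2g_2(w),$$
$$H(\mu)=A_0+\mu_1A_1+\mu_2A_2,\qquad b(\mu)=b_0+\mu_1b_1+\mu_2b_2.$$
A point $y\in\Omega$ is a KKT point with multiplier $\mu\ge0$ if $H(\mu)y+b(\mu)=0$ and $\mu_ig_i(y)=0$ for $i=1,2$. We call $f(y)$ a *KKT value*. At such a point,
$$L(y+d,\mu)=f(y)+d^HH(\mu)d\quad\text{for all }d\in\mathbb C^n.\tag{3}$$
The set $\Omega$ is compact and convex. By Slater's condition, $y\in\Omega$ is a KKT point if and only if $Df(y)[x-y]\ge0$ for all $x\in\Omega$. Hence the KKT points form a compact set that contains all local minimizers.

Fix a KKT point $y$ with multiplier $\mu$. Put $H=H(\mu)$, $g_0=f-f(y)$, $\mu_0=1$, and $p_i=A_iy+b_i$ for $i=0,1,2$. For $d\ne0$ and $\zeta\in\mathbb C$, define
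$$\ell_i(d,\zeta)=|\zeta|^2g_i(y)+2\operatorname{Re}(\zeta p_i^Hd)+d^HA_id.$$
Then
$$\ell_i(d,\zeta)=|\zeta|^2g_i(y+d/\bar\zeta)\ \ (\zeta\ne0),\qquad \ell_1(d,0)>0,\qquad \sum_{i=0}^2\mu_i\ell_i(d,\zeta)=d^HHd.\tag{4}$$

Let $U$ be the open set of vectors $d$ for which $p_1^Hd$ and $p_2^Hd$ are linearly independent over $\mathbb R$. If both constraints are active at $y$, then each $\ell_i$ is affine in $\zeta$. For $d\in U$, the equations $\ell_1=\ell_2=0$ then have a unique solution $\zeta(d)$, which is nonzero and continuous in $d$. By (4), the point $\Phi(d)=y+d/\overline{\zeta(d)}$ satisfies
$$g_1(\Phi(d))=g_2(\Phi(d))=0,\qquad f(\Phi(d))=f(y)+\frac{d^HHd}{|\zeta(d)|^2}.\tag{5}$$

The next lemma is the key step.

**Lemma 2.** *Let $y$ be a KKT point with multiplier $\mu$ and value $t$. Suppose that $S_t$ is disconnected. Then:*

(i) *$\mu_1,\mu_2>0$, so both constraints are active at $y$;*

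(ii) *the set $D=\{d\ne0:d^HHd\le0\}$ is contained in $U$;*

(iii) *$S_t\setminus\{y\}$ is compact and contractible. In particular, $y$ is isolated in $S_t$.*

**Proof.** Write $S_t=K\cup K'$ with $K$ and $K'$ nonempty, compact and disjoint, and $y\in K'$.

*Step 1: the directions from $y$ to $K$.* Let $y+d\in K$, and put $\gamma_i=g_i(y)+p_i^Hd$. Suppose that some $\omega$ with $|\omega|=1$ satisfies $\operatorname{Re}(\omega\gamma_i)\le0$ for $i=0,1,2$. Then, for all $\sigma\ge0$,
$$\ell_i(d,1+\sigma\omega)=g_i(y+d)+2\sigma\operatorname{Re}(\omega\gamma_i)+\sigma^2g_i(y)\le0.$$
By (4), $1+\sigma\omega\neq0$, and the points $y+d/(1+\sigma\bar\omega)$ form a path in $S_t$ from $y+d$ that tends to $y$. This is impossible.

Thus $\gamma_0,\gamma_1,\gamma_2$ do not lie in a closed half-plane bounded by a line through the origin. Since $\gamma_0=-\mu_1\gamma_1-\mu_2\gamma_2$, both multipliers are positive and $\gamma_1,\gamma_2$ are independent over $\mathbb R$. This proves (i). It also gives $\gamma_i=p_i^Hd$, and hence $d\in U$.

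*Step 2: projection from $y$.* By (i), the set
$$Z(d)=\{\zeta:\ell_i(d,\zeta)\le0,\ i=0,1,2\}$$
is convex. The map $\zeta\mapsto y+d/\bar\zeta$ takes it homeomorphically onto $(S_t\setminus\{y\})\cap(y+\mathbb Cd)$. This intersection therefore lies in $K$ as soon as it meets $K$. By (4), it is empty unless $d\in D$.

Let $E$ be the set of $d\ne0$ for which $y+\mathbb Cd$ meets $K$. It is nonempty and contained in $D\cap U$. It is closed in $D$, because $K$ is compact. By (5), $\Phi$ maps $D\cap U$ continuously into $S_t$, and $E$ is the preimage of $K$. Since $K$ is open in $S_t$, the set $E$ is also open in $D$.

The set $D$ is connected. Indeed, it is invariant under nonzero complex scalars. Given independent $d,d'\in D$, we may rotate $d'$ so that $\operatorname{Re}(d^HHd')\le0$, and the segment from $d$ to $d'$ then lies in $D$.

Hence $E=D$. This proves (ii) and shows that $S_t\setminus\{y\}=K$.

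*Step 3: contraction.* By (ii), $p_1^Hd\ne0$ on $D$. Thus $H$ is positive definite on the subspace $\{d:p_1^Hd=0\}$, and
$$W=\{d\in D:p_1^Hd=1\}$$
is nonempty and convex. The map $(d,\zeta)\mapsto y+d/\bar\zeta$ is a homeomorphism from $\{(d,\zeta):d\in W,\ \zeta\in Z(d)\}$ onto $K$. Its inverse is given by $1/\bar\zeta=p_1^H(w-y)$ and $d=\bar\zeta(w-y)$.

Moving $\zeta$ linearly to $\zeta(d)\in Z(d)$ deforms this set onto a continuous graph over $W$. That graph is contractible. □

We also need the usual deformation lemma, which has a short proof on a convex feasible set.

**Lemma 3.** *Let $r\le t$, and let $C$ be a union of components of $S_t$. If $C$ contains no KKT point with value in $[r,t]$, then $C\cap S_r$ is a deformation retract of $C$.*

**Proof.** Let $M=\{w\in C:f(w)\ge r\}$. For each $w\in M$, some $x\in\Omega$ satisfies $Df(w)[x-w]<0$. By compactness and a partition of unity, there are a smooth map $P:\mathbb C^n\to\Omega$ and $\delta>0$ such that $Df(w)[P(w)-w]\le-\delta$ on $M$.

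The forward flow of $\dot w=P(w)-w$ preserves the convex set $\Omega$. A trajectory starting in $M$ stays in $C$ until it reaches the level $r$. It crosses that level transversally, so the arrival time is continuous. Stopping the flow at that time gives the retraction. □

**Theorem 2.** *Under Assumptions 1 and 2, a disconnected sublevel set $S_t$ has exactly two components, and both are contractible. If $a$ is the larger of the minima of $f$ on the two components, then $(a,t]$ contains no KKT value.*

**Proof.** A minimizer of $f$ on a component of $S_t$ is a local minimizer of (CDT), and hence a KKT point. Let $a$ be the largest of the minima over the components, attained at $y$.

The set $S_a$ meets every component of $S_t$, so it is disconnected. By Lemma 2, $K=S_a\setminus\{y\}$ is connected. Hence $S_t$ has exactly two components $C$ and $C'$, with $C\cap S_a=K$ and $C'\cap S_a=\{y\}$.

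Let $x$ be a KKT point with value $s\in[a,t]$. Then $S_s$ is disconnected, and Lemma 2 shows that its components are $\{x\}$ and $S_s\setminus\{x\}$. These must be $S_s\cap C$ and $S_s\cap C'$, in some order. Thus $x$ is the unique minimizer on its component of $S_t$, and $s=a$.

Consider a component that contains such a point $x$. If $t=a$, it is a single point. Otherwise, choose a ball $B$ about $x$ with $f\le t$ on $B\cap\Omega$. The convex set $B\cap\Omega$ lies in the component. For $r>a$ close to $a$, Lemma 3 deforms the component into its intersection with $S_r$, which lies in $B\cap\Omega$. So the component is contractible.

This applies to $C'$. If it does not apply to $C$, then Lemma 3 retracts $C$ onto $K$, which is contractible by Lemma 2. □

## 3. Traps and Their Barriers

In this section, we first identify the traps and then determine the level at which each can be left. With $p_i=A_iy+b_i$, let
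$$T=\{v\in\mathbb C^n:\operatorname{Re}(p_1^Hv)=\operatorname{Re}(p_2^Hv)=0\}.$$

**Theorem 3.** *Under Assumptions 1 and 2, a point $y$ is a trap if and only if it is a KKT point with a multiplier $\mu>0$ such that $H(\mu)\not\succeq0$ and*
$$v^HH(\mu)v>0\quad\text{for all }v\in T\setminus\{0\}.\tag{6}$$
*In this case, $H(\mu)$ has one negative and $n-1$ positive eigenvalues. Moreover, for every $d$ with $d^HH(\mu)d<0$, the point $\Phi(d)$ is feasible and has a smaller value than $y$.*

**Proof.** Let $y$ be a trap with value $t$. It is isolated in $S_t$, and $S_t$ contains a point $y+d$ of smaller value. So Lemma 2 applies and gives $\mu>0$. Since $T$ does not meet $U$, part (ii) gives (6). By (3), $d^HH(\mu)d<0$. Finally, $H(\mu)$ is positive definite on the complex hyperplane $p_1^Hv=0$, which determines its inertia.

Conversely, (6) with $\mu>0$ is the second-order sufficient condition [18], so $y$ is a strict local minimizer. Let $d^HH(\mu)d<0$. If $d\notin U$, some nonzero complex multiple of $d$ lies in $T$, contrary to (6). Hence $d\in U$, and (5) gives a feasible point with a smaller value. □

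Thus one negative direction and one real $2\times2$ linear system suffice to jump out of a trap.

Where $H(\mu)$ is nonsingular, put $w(\mu)=-H(\mu)^{-1}b(\mu)$ and
$$\psi(\mu)=L(w(\mu),\mu)=\mu_1c_1+\mu_2c_2-b(\mu)^HH(\mu)^{-1}b(\mu).$$
With $p_i$ evaluated at $w(\mu)$, differentiation gives
$$\partial_i\psi=g_i(w(\mu)),\qquad \partial_i\partial_j\psi=-2\operatorname{Re}\big(p_i^HH(\mu)^{-1}p_j\big).\tag{7}$$

**Corollary 2.** *The traps are exactly the points $w(\mu)$ for which $\mu>0$, $H(\mu)$ is nonsingular with one negative eigenvalue, $\nabla\psi(\mu)=0$, and $\nabla^2\psi(\mu)\succ0$. The multiplier of a trap is unique.*

**Proof.** For such a matrix $H$, the real form $\operatorname{Re}(u^HHv)$ on $\mathbb R^{2n}$ is nondegenerate with negative index two. With respect to this form, $T$ is the orthogonal complement of $H^{-1}p_1$ and $H^{-1}p_2$. By (7), the Gram matrix of these two vectors is $-\nabla^2\psi/2$. Hence (6) holds if and only if $\nabla^2\psi\succ0$, and Theorem 3 applies.

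In this case $p_1$ and $p_2$ are independent over $\mathbb R$, so the multiplier is unique. □

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

(i) *A trap $y$ is the only KKT point with value $a=f(y)$, and there is a smallest KKT value $a^+>a$.*

(ii) *For $a\le t<a^+$, the set $S_t$ is disconnected, and $y$ is the only KKT point in its component. The set $S_{a^+}$ is connected.*

(iii) *There are finitely many traps. In increasing order, their values satisfy*
$$a_1<a_1^+<a_2<a_2^+<\dots<a_k<a_k^+.$$
*If the global minimizer is unique, then $S_t$ is disconnected exactly when $t\in\bigcup_j[a_j,a_j^+)$.*

(iv) *A KKT point $x$ that is neither a trap nor a global minimizer is joined to every global minimizer by a path in $S_{f(x)}$.*

**Proof.** By Lemma 2, $S_a\setminus\{y\}$ is connected, and any KKT point with value $a$ is isolated in $S_a$. Since $S_a\setminus\{y\}$ contains a global minimizer, it contains no isolated point with value $a$. So $y$ is the only KKT point at this level.

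Let $s$ be the infimum of those $t\ge a$ for which $S_t$ is connected. It is finite, because $\Omega$ is convex. A nested intersection of compact connected sets is connected. Hence $S_s$ is connected and $s>a$.

If $s$ were not a KKT value, Lemma 3 would make $S_{s-\varepsilon}$ connected for small $\varepsilon>0$. So $s$ is a KKT value.

Suppose that a KKT point $x$ has value $t\in(a,s)$. By Lemma 2, $K=S_t\setminus\{x\}$ is a component of $S_t$. It contains $S_a$, so none of its points is isolated. By Lemma 2 again, it contains no KKT point with value $t$. By compactness of the KKT set and Lemma 3, $S_{t-\varepsilon}=K\cap S_{t-\varepsilon}$ is connected for small $\varepsilon>0$. This contradicts the choice of $s$.

Thus $a^+=s$, which proves (i). For $t\in[a,a^+)$, the larger of the two minima in Theorem 2 is the largest KKT value not exceeding $t$, namely $a$. The corresponding component contains $y$ and no other KKT point. This proves (ii).

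Strict local minimizers are countable, and the traps form a semialgebraic set, so there are finitely many. No trap has value $a_j^+$, because $S_{a_j^+}$ is connected. This gives the strict inequalities in (iii).

Now let the global minimizer be unique and let $S_t$ be disconnected. The point $y$ in the proof of Theorem 2 is then a trap, and that theorem gives $t\in[f(y),f(y)^+)$. This completes (iii).

In (iv), the set $S_{f(x)}$ must be connected. Otherwise, Lemma 2 would make $x$ a strict local minimizer. □

**Remark 1.** By (ii), $a^+$ is exactly the lowest level at which a feasible path leads from $y$ to a global minimizer. By (iii), the barrier heights $a_j^+-a_j$ sum to at most $\max_\Omega f-\min_\Omega f$, whatever the dimension. By (iv), a nonstrict local nonglobal minimizer has no barrier.

For two balls, we obtain analogues of the results of [4,6]. The sign of the third derivative below plays the role of the convexity of the secular function in [4].

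**Theorem 5.** *Under Assumption 2, UCDT has at most one trap. Every other KKT point is a global minimizer or has a larger value than the trap.*

**Proof.** Let $y$ be a trap with multiplier $\mu$. Let $y'$ be a KKT point with multiplier $\mu'$ and $f(y')<f(y)$, and put $d=y'-y$. Both constraints are active at $y$, so (3) gives
$$d^HH(\mu)d\le f(y')-f(y)<0,\qquad d^HH(\mu')d=f(y)-f(y')>0.$$
Therefore $H(\mu')=H(\mu)+\kappa I$ with $\kappa>0$. If $H(\mu')\succeq0$, then $y'$ is a global minimizer by (3).

Suppose not, and let $h_1<0<h_2\le\dots\le h_n$ be the eigenvalues of $H(\mu)$. Then no $h_j+\kappa s$ vanishes for $s\in[0,1]$. In an eigenbasis, the coordinates of $b(\mu+s(\mu'-\mu))$ are affine functions $\beta_j(s)$. Polynomial division gives
$$\phi(s):=\psi(\mu+s(\mu'-\mu))=\text{affine}(s)-\sum_{j=1}^n\frac{r_j}{h_j+\kappa s},\qquad r_j=|\beta_j(-h_j/\kappa)|^2.$$
Hence
$$\phi'''(s)=6\kappa^3\sum_{j=1}^n \frac{r_j}{(h_j+\kappa s)^{4}}\ge0.$$
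Corollary 2 gives $\phi'(0)=0$ and $\phi''(0)>0$. It follows that $f(y')=\phi(1)>\phi(0)=f(y)$, a contradiction.

Every KKT point below $y$ is therefore global. Together with Theorem 4(i), this proves both claims. □

## 4. Examples

In this section, we show that the bounds are attained and that their hypotheses matter.

**Example 1 (two components occur).** Minimize $f(w)=-|w|^2+\operatorname{Im}w$ over the two discs $|w\pm1|^2\le2$ in $\mathbb C$. The point $y=i$ has $\mu=(1/4,1/4)$, $H(\mu)=-1/2$ and $T=\{0\}$, so it is a trap.

Since $f(w)=1/4-|w-i/2|^2$, the KKT points are the two corners, the point $i/2$, and the nearest point to $i/2$ on each arc. The KKT values are $-2$, $0$, $\sqrt{10}-3$ and $1/4$. Thus $S_t$ is disconnected exactly for $0\le t<\sqrt{10}-3$. Adding $\sum_{j\ge2}|w_j|^2$ to all three functions gives a uniform instance with a trap in every dimension.

**Example 2 (real variables).** Minimize $-x^2-6y^2$ over the two real discs $x^2+(y\pm1)^2\le2$. The set $S_{-1}$ contains the four points $(\pm1,0)$ and $(0,\pm(\sqrt2-1))$.

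On the feasible set, the objective is at least $-1+2|y|-5y^2$. So $S_{-1}$ misses the lines $y=\pm1/5$. It also misses the segment $x=0$, $|y|\le1/5$. Hence it has at least four components.

**Example 3 (three constraints).** Minimize $-|w|^2$ over the three discs $|w-\omega|^2\le3$, where $\omega^3=1$. For any $w\ne0$, some such $\omega$ makes an angle of at least $2\pi/3$ with $w$. Thus feasibility gives $|w|^2+|w|+1\le3$, and $S_{-1}$ consists of the three cube roots of unity.

Finally, the chain in Theorem 4(iii) can be arbitrarily long, even when both ellipsoids are almost balls.

**Proposition 1.** *For every $n\ge1$ and $\theta>0$, there is an instance in $\mathbb C^n$ satisfying Assumptions 1 and 2 with $\|A_i-I\|<\theta$ for $i=1,2$ and with at least $n$ traps.*

**Proof.** On the $(x,s)$-plane, we construct functions
$$\psi_k=-\sum_{j=1}^k\varepsilon_j\Big(Y_j+\frac{X_j^2+\varepsilon_j^4}{Y_j}\Big),$$
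where $\varepsilon_j>0$, the $X_j$ are real affine functions, and $Y_j=s+\beta_jx+\text{const}$. We require critical points $m,\nu_1,\dots,\nu_k$ with the following properties:

- all $Y_j$ are positive at $m$;
- at $\nu_j$, the Hessian is positive definite, $Y_j<0$, and $Y_l>0$ for $l\ne j$;
- $x(\nu_j)>x(m)$ for every $j$.

Start with $\psi_0=0$ and $m=0$. Given $\psi_k$, put
$$Y=s-s(m)+\beta(x-x(m)),\qquad X=x-x(m)+Y,$$
with $\beta$ so large that $Y(\nu_j)>0$ for all $j$. Define $\psi_{k+1}$ by adding the term with $X$, $Y$ and a small $\varepsilon>0$. Near each $\nu_j$, this perturbation tends to zero in $C^2$. So these nondegenerate minima persist.

Near $m$, substitute $(X,Y)=\varepsilon^2(\xi,\eta)$. Since $\nabla\psi_k(m)=0$,
$$\varepsilon^{-3}\big(\psi_{k+1}-\psi_k(m)\big)\longrightarrow-\eta-\frac{\xi^2+1}{\eta}$$
in $C^2$ on compact subsets of $\{\eta\neq0\}$. The limit has critical points $(0,1)$ and $(0,-1)$, with Hessians $-2I$ and $2I$. Their perturbations are the new $m$ and $\nu_{k+1}$, respectively. The last property is preserved because $x-x(m)=\varepsilon^2(\xi-\eta)$. This completes the induction.

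The function $\psi_n$ is the stationary value in $w$ of
$$\sum_{j=1}^n\Big(Y_j|w_j|^2+2\sqrt{\varepsilon_j}\operatorname{Re}\big((X_j-i\varepsilon_j^2)w_j\big)-\varepsilon_jY_j\Big)=:F(w)+xG(w)+sR(w).$$
The quadratic parts of $R$ and $G$ have matrices $I$ and $\operatorname{diag}(\beta_j)$. Set
$$g_1=R+\rho G,\qquad g_2=R-\rho G,\qquad f=F-MR,$$
ignoring the constant term of $f$. For small $\rho>0$, the matrices $A_1$ and $A_2$ are positive definite and within $\theta$ of $I$.

The multipliers correspond through $x=\rho(\mu_1-\mu_2)$ and $s=\mu_1+\mu_2-M$. For large $M$, every $\nu_j$ corresponds to some $\mu>0$. By (7), both constraints vanish at $w(\mu)$ and have independent gradients there, so Assumption 2 holds. Corollary 2 now gives $n$ distinct traps. □

## 5. Conclusions

In this paper, we determined how the sublevel sets of the complex CDT subproblem can be disconnected. Under Assumptions 1 and 2, the only possibility is two contractible components. Consequently, every trap is nondegenerate, its barrier is the next KKT value, and the barrier intervals of different traps are disjoint. For two balls, there is at most one trap.

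The bound on the number of components needs only one ellipsoid constraint. Our proofs of contractibility and of the barrier formula use the convexity of the feasible set as well. We have not determined the largest possible number of traps in $\mathbb C^n$. Proposition 1 shows that it is at least $n$, and whether it can exceed $n$ remains open.
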